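# Planar Dependency Spaces for Existential Parameterised Boolean Equation Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An existential parameterised Boolean equation system (PBES) can be solved once its dependency space is reduced to a finite graph. Such a reduction is often impossible, even for a countdown. This paper asks how many different updates of the data a system may use before it becomes unsolvable.

We consider integer parameters and arbitrary Presburger guards. An update is a translation or, more generally, an affine map whose matrix has finitely many distinct powers. We call an existential PBES *planar* if every call applies one of two commuting updates and different equations have disjoint domains. The second condition is vacuous for a single equation. We prove that the solution of a planar PBES is effectively Presburger-definable, for any number of parameters and any alternation of fixed points. Membership becomes undecidable with three translations, with two non-commuting updates, or with two equations whose domains overlap. As applications, we compute closed forms for McCarthy-style nested recursions, two-branch loops and two-move games, in each case with Presburger guards and two commuting updates.

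## 1 Introduction

A *parameterised Boolean equation system* (PBES) [10] defines predicates on data by nested least ($\mu$) and greatest ($\nu$) fixed points. Its *membership problem* asks whether a given predicate holds at a given value.

As an example, let $\mathcal E_1$ be the following equation over the integers, where $\mathit{pos}$ abbreviates $x>0\wedge y>0$:

$$
\begin{aligned}
\mu X(x,y)={}&(x\le 0\wedge y>0)\\
&\vee\ (\mathit{pos}\wedge 3\mid x+y\ \wedge X(x-1,y)\wedge X(x,y-1))\\
&\vee\ (\mathit{pos}\wedge 3\nmid x+y\ \wedge (X(x-1,y)\vee X(x,y-1))).
\end{aligned}
$$

It describes a race. One player tries to exhaust $x$, the other tries to exhaust $y$, and the first makes two moves out of every three. The solution is $y>0\wedge x<2y$. This is a Presburger formula, although the boundary $x=2y$ occurs in no guard.

The membership problem is undecidable in general. One line of attack uses dependency spaces [12] and their finite quotients [17]. Nagae and Sakai [16] developed this method for existential PBESs. Neele, Willemse and Groote [18] extended quotienting to arbitrary PBESs and improved its termination behaviour, but it remains a semi-decision method.

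The paper [16] closes with two contrasting examples. Its procedure solves a downsized McCarthy 91 function for fixed thresholds, but diverges on $\mu X(d)=(d=0)\vee(d>0\wedge X(d-1))$. Both examples, like $\mathcal E_1$, are built from at most two translations of the data. We ask whether this alone makes an equation solvable, however complicated its guards are.

The closest positive results restrict the guards or the order of the updates:

- One guarded update can be accelerated exactly, and hence so can flat systems of such updates [1, 6].
- Ganty, Iosif and Konečný [8] compute exact summaries for a class of recursive programs whose control paths lie in a bounded language $w_1^*\cdots w_n^*$.
- Knuth [11] solves generalised 91 functions with one variable and one threshold.
- Larsson, Saha and Yokoo [13] solve two-move subtraction games on $\mathbb N^m$.

In this paper we answer the question affirmatively. With two commuting updates and disjoint equation domains, the solution is effectively Presburger-definable (Theorem 3). The guards are arbitrary Presburger formulas, and the order of the updates, the use of conjunction and the alternation of fixed points are unrestricted. None of the three defining conditions of the class can be dropped (Theorem 4).

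The proof unfolds the dependency space into a monotone circuit on the plane. Two of its ingredients are classical. Tracking blocks of 1s is a standard way to evaluate monotone planar circuits, going back to Goldschlager [9], and the speeds of their endpoints were studied for monotone cellular automata by Galperin [7]. We use these ideas to show that a periodic circuit reduces, on a large scale, to a pure disjunction or a pure conjunction. This lets us arrange the periodic regions of the plane and their boundaries in an acyclic order and solve them one at a time. The proofs are in the appendices.

## 2 PBESs and Dependency Spaces

We follow [16] for the basic notions. Data range over $\mathbb Z^m$, and natural-number parameters are expressed by guards. An *existential PBES* is a finite sequence of equations

$$\sigma_iX_i(d)=\bigvee_k\ \exists e\ \ \varphi_{ik}(d,e)\wedge\bigwedge_j X_{a_{ikj}}(f_{ikj}(d,e)),$$

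where $\sigma_i\in\{\mu,\nu\}$. Each disjunct is a *clause*. It has a Presburger *guard* $\varphi_{ik}$ and a finite, possibly empty, conjunction of *calls* with Presburger-definable arguments. The *rank* of $X_i$ is the number of alternations in $\nu\sigma_1\cdots\sigma_i$. The *domain* of $X_i$ is

$$R_i=\{d\mid \varphi_{ik}(d,e)\text{ for some }k,e\}.$$

The *dependency space* has $\vee$-vertices $X_i(d)$ and $\wedge$-vertices $(i,k,d,e)$. There is an edge from $X_i(d)$ to $(i,k,d,e)$ when $\varphi_{ik}(d,e)$ holds, and an edge from $(i,k,d,e)$ to each of its calls. Players $\vee$ and $\wedge$ move from their own vertices, and a player who cannot move loses. Player $\vee$ wins an infinite play if the least rank seen infinitely often is even.

**Theorem 1** ([3]; [16, Appendix B]). *$X_i(d)$ holds if and only if $\vee$ wins from the vertex $X_i(d)$.*

An equivalence on vertices is *feasible* if it relates only $\vee$-vertices of the same predicate or $\wedge$-vertices of the same clause, and related vertices have the same classes of successors. The quotient by a feasible equivalence is a *reduced dependency space*.

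## 3 Planar Dependency Spaces

An *update* is a map $f(d)=Ld+u$, where $u$ is an integer vector and $L$ is an integer matrix with finitely many distinct powers. Translations, resets and permutations of parameters are updates. For an update $f$, the relation $d'=f^j(d)$ is effectively Presburger-definable in $(d,d',j)$ [1, 6].

**Definition 2.** An existential PBES, given together with updates $f$ and $g$, is *planar* if:

- **(P1)** whenever a guard holds at $(d,e)$, each call of its clause has argument $f(d)$ or $g(d)$;
- **(P2)** $f\circ g=g\circ f$;
- **(P3)** the domains $R_i$ are pairwise disjoint.

These conditions are decidable. Both $\mathcal E_1$ and the countdown satisfy them.

**Theorem 3.** *Given a planar PBES, one can compute Presburger formulas defining all its predicates. In particular, its membership problem is decidable.*

**Theorem 4.** *In each of the following classes there is a fixed existential PBES with an undecidable membership problem:*

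1. *one equation using three translations;*
2. *one equation using two non-commuting updates;*
3. *two equations using two translations.*

*Each of these PBESs has two parameters, only least fixed points, and at most one call per clause.*

We now describe the geometry behind Theorem 3. By (P1) and (P2), every argument reachable from $d$ has the form $f^ig^j(d)$. By (P3), the argument determines the only predicate that can hold there. The dependency space therefore unfolds onto a quadrant of the square grid.

A *cell* is a pair $z=(t,p)\in\mathbb Z^2$, with *row* $t$ and *position* $p$. Its *inputs* are $(t-1,p)$ and $(t-1,p+1)$. A *circuit* assigns to each cell a *gate* $\gamma_z$, which is a monotone function $\{0,1\}^2\to\{0,1\}$. Thus a gate is a constant, a projection, a conjunction or a disjunction. We identify sets with their characteristic functions, and write $\gamma_z(Z)$ for the value of the gate when its inputs are read from $Z\subseteq\mathbb Z^2$.

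A *grid game* $G$ is a circuit whose gates are $0$ outside the cone $\Gamma=\{(t,p)\mid 0\le p\le -t\}$, together with ranks $r(z)\in\{0,\dots,h\}$. At a cell, $\vee$ offers a set of inputs whose truth suffices to make the gate true, and $\wedge$ moves to one of them. The winning conditions are as before. We write $W(G)$ for the set of cells from which $\vee$ wins.

A *Presburger family* $(G_c)$ consists of grid games with a common $h$ whose gates and ranks are Presburger-definable in the cell and the integer tuple $c$.

**Lemma 5.** *From a planar PBES one can compute a Presburger family $(G_d)_{d\in\mathbb Z^m}$ such that $X_i(d)$ holds if and only if $d\in R_i$ and $(0,0)\in W(G_d)$.*

## 4 Tame Winning Regions

The guards cut the plane into regions in which the gates are periodic. We first study one such region. A circuit is *$P$-periodic* if its gates are invariant under translation by $(P,0)$ and $(0,P)$.

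**Lemma 6.** *From $P$ one can compute a multiple $T_0$ of $P$ with the following property. Take a $P$-periodic circuit and a positive multiple $T$ of $T_0$. Let $\Psi:\{0,1\}^{\mathbb Z}\to\{0,1\}^{\mathbb Z}$ compute row $T$ from row $0$. Then there are multiples $A,B$ of $P$ with $-T\le A\le B\le0$, and an operator*

$$(Dx)(p)=\bigvee_{s\in\{A,A+P,\dots,B\}}x(p-s)\qquad\text{or}\qquad(Dx)(p)=\bigwedge_{s\in\{A,A+P,\dots,B\}}x(p-s),$$

*such that $D\Psi^2=D^2\Psi$ and $\Psi^3=\Psi D\Psi$.*

By induction, $\Psi^{j+2}=\Psi D^j\Psi$ for all $j\ge0$. Apart from a bounded beginning and end, the circuit uses only one connective.

**Example 7.** In the region $\mathit{pos}$ of $\mathcal E_1$, every third row consists of conjunctions and the others consist of disjunctions. Over three rows, the left end of a long block of 1s moves by $-2$ and its right end by $-1$. Such blocks grow, and $D$ is the disjunction with $A=-2T/3$ and $B=-T/3$.

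The regions of $G_d$ can be arbitrarily large, and their positions depend on $d$. We therefore need a measure of complexity that ignores the size of constants.

**Definition 8.** A set of integer tuples is *$k$-tame* if it equals $\{z\mid\theta(z,c)\}$ for a Presburger formula $\theta$ of length at most $k$ and an arbitrary integer tuple $c$. A grid game is *$k$-tame* if $h\le k$ and, for each gate and rank, the set of cells carrying them is $k$-tame.

**Theorem 9.** *From $k$ one can compute $k'$ such that $W(G)$ is $k'$-tame for every $k$-tame grid game $G$.*

The difficulty is feedback. A signal might bounce between two boundary lines any number of times, and this is how the systems of Theorem 4 simulate a machine. Lemma 6 excludes it. Inside a region, information travels at all speeds from $A$ to $B$. If a boundary line has a speed in this range, only its earliest signals affect the interior. The left boundary can keep supplying new information only if its speed is below $A$, and then nothing returns to it from deep inside the region. The right boundary is symmetric. Hence each boundary and each adjacent region can be solved in a definite order.

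## 5 Construction of Solutions

Theorem 9 confines all winning regions of a Presburger family to one definable collection of candidates. It remains to select the right candidate uniformly in the parameters. We do this one rank at a time.

For a set $Z$ of cells, let $G[j,Z]$ be obtained from $G$ by replacing the gate at each cell $z$ of rank $j$ with the constant $\gamma_z(Z)$. The procedure $\mathrm{Solve}((G_c),j)$ takes a Presburger family in which all cells of rank below $j$ have constant gates.

1. If $j>h$, return the formula "the gate of $G_c$ at $z$ is $1$".
2. Use Theorem 9 to compute $k'$ such that every $W(G_c)$ is $k'$-tame. Combine the finitely many formulas of length at most $k'$ into one Presburger family $(S_{c'})$ containing all $k'$-tame subsets of $\mathbb Z^2$.
3. Call $\mathrm{Solve}((G_c[j,S_{c'}])_{c,c'},\,j+1)$. From the result, build a formula $\mathit{Fix}(c,c')$ expressing $S_{c'}=W(G_c[j,S_{c'}])$.
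4. Return $\exists c'\,(\mathit{Fix}(c,c')\wedge z\in S_{c'})$ if $j$ is even, and $\forall c'\,(\mathit{Fix}(c,c')\to z\in S_{c'})$ if $j$ is odd.

**Theorem 10.** *For every Presburger family of grid games, $\mathrm{Solve}((G_c),0)$ terminates and returns a Presburger formula in $(z,c)$ equivalent to $z\in W(G_c)$.*

Together with Lemma 5, this proves Theorem 3.

## 6 Applications and an Example: McCarthy 91 Functions

Throughout this section, $f$ and $g$ are commuting updates of $\mathbb Z^m$. The formulas $\varphi$ and $\psi$ are arbitrary Presburger formulas, which need not be mutually exclusive.

**Corollary 11.** *For each $c\ge1$, the relation defined by*

$$
\begin{aligned}
\mu M(x,y)={}&(\varphi(x)\wedge y=f(x))\\
&\vee\ \exists e_0,\dots,e_c\ \ \psi(x)\wedge e_0=g(x)\wedge e_c=y\wedge\bigwedge_{i<c}M(e_i,e_{i+1})
\end{aligned}
$$

*is effectively Presburger-definable. Hence totality, functionality and equivalence of such relations are decidable.*

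This equation describes a function that either returns $f(x)$ or applies itself $c$ times to $g(x)$. Knuth's analysis [11] treats the increments and $c$ symbolically. Corollary 11 takes them as fixed input, but allows several variables, arbitrary guards and nondeterminism.

Constants in the guards can be made symbolic by treating them as parameters that $f$ and $g$ leave unchanged. For the downsized McCarthy function of [16], this gives the following PBES $\mathcal E_2$ over $\mathbb N$:

$$\mu M(a,x,y)=(x>a\wedge y+1=x)\vee\exists e\ (x\le a\wedge M(a,x+2,e)\wedge M(a,e,y)).$$

The instances $a=3$ and $a=10$ are solved separately in [16]. Corollary 11 covers all $a$ at once, and yields a formula equivalent to the known answer $y=\max(x-1,a)$. A finite reduced dependency space cannot do this.

**Proposition 12.** *$\mathcal E_2$ has no finite reduced dependency space.*

For two further applications, write $d\to d'$ if either $\varphi(d)$ and $d'=f(d)$, or $\psi(d)$ and $d'=g(d)$.

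**Corollary 13.** *The following are effectively Presburger-definable:*

1. *the reflexive transitive closure of $\to$;*
2. *the won, lost and drawn positions of the game in which two players alternately move along $\to$, a player who cannot move loses, and infinite play is a draw.*

Part 1 extends exact acceleration [1, 6] from one guarded update to two commuting guarded updates applied in any order. Part 2 shows that the outcomes of two-move subtraction games, determined on $\mathbb N^m$ in [13], remain semilinear on every semilinear board. With larger move sets, lattice games can have non-semilinear outcomes even on $\mathbb N^3$ [5].

## 7 Conclusion

Existential PBESs with Presburger guards, two commuting updates and disjoint domains have computable Presburger solutions, whether or not they have a finite reduced dependency space. Allowing a third update, dropping commutativity, or dropping disjointness makes membership undecidable.

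The procedure establishes computability only. We have not implemented it, and our proof gives no useful complexity bound. Determining the complexity, and turning Lemma 6 into a practical acceleration rule, are left for future work.

## A Proofs Related to Planar PBESs

### A.1 Proof of Lemma 5

For $d\in R_i$, let $r(d)$ be the rank of $X_i$. Let $\gamma_d(b,b')$ be the value of the right-hand side of $X_i$ at $d$ after each call $X_j(d')$ is replaced by

- $0$, if $d'\notin R_j$;
- $b$, if $d'\in R_j$ and $d'=f(d)$;
- $b'$, otherwise.

Outside all domains, put $\gamma_d=0$ and $r(d)=0$. This is well defined by (P3). In $G_d$, give the cell $(t,p)\in\Gamma$ the gate and rank of the point $f^{-t-p}g^p(d)$. Give all other cells gate $0$ and rank $0$. This is a Presburger family. By (P2), if a cell of $\Gamma$ stands for $d'$, then its inputs stand for $f(d')$ and $g(d')$.

In the dependency space, a vertex $X_j(d')$ with $d'\notin R_j$ has no successor and is lost by $\vee$. Delete these vertices and all $\wedge$-vertices pointing to them. This changes no winner. By (P3), the remaining $\vee$-vertices correspond bijectively to the points of $\bigcup_iR_i$.

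By (P1), a set of inputs makes a gate true exactly when it contains the inputs assigned to the calls of some remaining $\wedge$-successor. Player $\vee$ gains nothing by offering more. Thus winning strategies translate in both directions, preserving the sequences of ranks. Theorem 1 completes the proof. ∎

### A.2 Proof of Theorem 4

We use the prime encoding of Minsky and Conway [14, 2]. Fix a two-counter machine with labels $0,\dots,s-1$ for which halting from a given configuration is undecidable. Encode $(q,c_1,c_2)$ by any number $q+sw$ with $w=2^{c_1}3^{c_2}5^j$.

An instruction changes $q$ and multiplies $w$ by one of $10$, $15$, $5/2$, $5/3$ or $5$, depending only on $q$ and $w\bmod6$. This defines a Presburger function $F:\mathbb N\to\mathbb N$, where we put $F(n)=n+1$ if $w=0$ or $q$ is the halting label. We have $F(n)>n$ for all $n$. Let $\mathit{halt}(n)$ say that $n\bmod s$ is the halting label. It is undecidable whether the $F$-orbit of a given $n$ meets $\mathit{halt}$.

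For class 1, take

$$
\begin{aligned}
\mu X(x,y)={}&\exists n\,(y=2n\wedge\mathit{halt}(n))\\
&\vee\exists n\,(y=2n\wedge x+2<2F(n)\wedge X(x+2,y))\\
&\vee\exists n\,(y=2n\wedge x+2=2F(n)\wedge X(x+1,y+1))\\
&\vee(\mathrm{odd}(y)\wedge y<x\wedge X(x,y+2))\\
&\vee(\mathrm{odd}(y)\wedge y=x\wedge X(x+1,y+1)).
\end{aligned}
$$

The unique chain of calls from $(2n,2n)$ passes through $(2F(n)-1,2n+1)$ and then reaches $(2F(n),2F(n))$. So $X(2n,2n)$ holds exactly when the orbit of $n$ meets $\mathit{halt}$.

For class 2, take

$$\mu X(x,y)=\mathit{halt}(y)\vee(x<F(y)\wedge X(x+1,y))\vee(x=F(y)\wedge X(y,x)).$$

Starting from $X(n,n)$, the second argument runs through the orbit of $n$.

For class 3, take

$$
\begin{aligned}
\mu X_1(x,y)&=\mathit{halt}(y)\vee(x+1<F(y)\wedge X_1(x+1,y))\vee(x+1=F(y)\wedge X_2(x+1,y)),\\
\mu X_2(x,y)&=(y+1<x\wedge X_2(x,y+1))\vee(y+1=x\wedge X_1(x,y+1)).
\end{aligned}
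$$

Starting from $X_1(n,n)$, the second argument of $X_1$ runs through the orbit of $n$. In the last two systems, too, the initial vertex holds exactly when that orbit meets $\mathit{halt}$. ∎

## B Proof of Lemma 6

Let $\Phi$ compute row $P$ from row $0$, so that $\Psi=\Phi^{T/P}$. Put

$$Q=P!,\qquad E=P+P^2+PQ,\qquad N=5EQ,\qquad T_0=PQ(N+P).$$

### B.1 Circuits without constant gates

For these circuits we find $D$ such that

$$D\Psi x=D^2x\quad\text{and}\quad\Psi^2x=\Psi Dx\qquad\text{for all }x\text{ in the image of }\Phi^N.\tag{1}$$

**Fronts.** A row $x$ has a *rising front* at $c$ if $(x(c-1),x(c))=(0,1)$, and a *falling front* at $c$ if this pair is $(1,0)$. Call a maximal interval of 1s a *block*, and a maximal interval of 0s a *gap*.

Every gate satisfies $\gamma(0,0)=0$ and $\gamma(1,1)=1$. Hence, in passing to row $t$, a rising front at $c$ moves to $c-\gamma_{(t,c-1)}(0,1)$, and a falling front at $c$ moves to $c-1+\gamma_{(t,c-1)}(1,0)$. Two neighbouring fronts that reach the same position disappear together. No front disappears in any other way, and none is created.

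These rules define rising and falling *trajectories* independently of $x$. We continue a trajectory even after its front has disappeared. Each step is $0$ or $-1$, so each one-row map on positions is nondecreasing.

**Speeds.** Let $u:\mathbb Z\to\mathbb Z$ move a rising trajectory from row $0$ to row $P$. It is nondecreasing and satisfies $u(c+P)=u(c)+P$.

Call $c$ *recurrent* if $u^Q(c)\equiv c\pmod P$. Every point of $u^P(\mathbb Z)$ is recurrent, since its residue lies on a cycle of the map induced on $\mathbb Z/P\mathbb Z$. For recurrent $c$ we have $u^{jQ}(c)=c+j(u^Q(c)-c)$. Monotonicity gives $|u^j(c)-u^j(c')|\le|c-c'|+P$. Therefore $u^Q(c)-c$ is the same for all recurrent $c$. Write it as $\alpha PQ$, where $\alpha\in[-1,0]$ and $\alpha Q\in\mathbb Z$.

Any rising trajectory reaches a recurrent point, in a row divisible by $P$, within $P+P^2$ rows. From then on it moves by exactly $\alpha PQ$ every $PQ$ rows. Thus its displacement over any $s$ consecutive rows differs from $\alpha s$ by at most $E$.

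Falling trajectories likewise have recurrent points and a speed $\beta$.

**Case $\alpha=\beta$.** From row $P^2$ on, the distance between any two trajectories starting in row $0$ has period $PQ$. Suppose two fronts disappear together in a row $t\ge P^2+PQ$. Then they had the same position in row $t-PQ$, when both were still present. This is impossible.

So, starting from a row in the image of $\Phi^N$, no front ever disappears, and $\Psi$ shifts the row by $\alpha T$. Take $A=B=\alpha T$. Then $\Psi=D$ on this image, which is invariant under $\Psi$. This gives (1).

**Case $\alpha<\beta$.** Take the disjunction with $A=\alpha T$ and $B=\beta T$. Since $\beta-\alpha\ge1/Q$, we have $B-A\ge2E$.

Call a row *settled* if all its blocks have length greater than $2E$ and each front is at a recurrent point of its kind. Every row in the image of $\Phi^N$ is settled. Indeed, the two fronts of a finite block were in the same order $PN$ rows earlier, so its length is at least $(\beta-\alpha)PN-2E>2E$.

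Let $x$ be settled. We describe $Dx$ and $\Psi x$ by their gaps, allowing infinite endpoints.

- The operator $D$ expands each block $[l,r)$ to $[l+A,r+B)$, because $r-l\ge P$. So the gaps of $Dx$ are the nonempty intervals $[r+B,l+A)$, where $[r,l)$ ranges over the gaps of $x$.
- While $\Psi x$ is computed, no block disappears. After $s$ rows, the distance between the trajectories bounding a block of $x$ exceeds $2E+(\beta-\alpha)s-2E\ge0$, and merging only lengthens blocks. So the gaps of $\Psi x$ are the intervals $[r+B,l+A)$ for those gaps $[r,l)$ of $x$ whose bounding trajectories do not meet within $T$ rows.

Under either operator, the fate of a gap depends on that gap alone. Both operators remove every gap of length at most $B-A$. For $\Psi$, this holds because the distance between two trajectories changes by at most one per row.

If the trajectories bounding $[r,l)$ meet in a row $s\le T$, then

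$$(l+A)-(r+B)\le2E-(\beta-\alpha)(T-s)\le2E.$$

Hence $\Psi x$ is obtained from $Dx$ by filling some gaps of length at most $2E$. Both rows are settled, because $A$ and $B$ are multiples of $P$. Since $2E\le B-A$, one more application of either $D$ or $\Psi$ erases the difference between them. This gives (1).

**Case $\alpha>\beta$.** Exchange 0 and 1. This exchanges rising and falling fronts, and the previous case gives (1) with a conjunction.

### B.2 Arbitrary circuits

The iterates of $\Phi$ on the all-zero row form an increasing sequence of $P$-periodic rows, so they stabilise within $P$ steps. The iterates on the all-one row stabilise likewise. The two limits extend to $P$-periodic valuations $X^-\le X^+$ of the whole circuit, each satisfying all gate equations.

Call a cell *frozen* if $X^-$ and $X^+$ agree there. Let $\pi$ overwrite the frozen positions of row $0$ with their common values. By monotonicity, $\pi\Phi^P=\Phi^P$.

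Define a second $P$-periodic circuit as follows. At an unfrozen cell, substitute the values of its frozen inputs into its gate. The resulting gate is nonconstant, since it gives 0 on $X^-$ and 1 on $X^+$. At a frozen cell, use the first projection. Let $\Phi'$ and $\Psi'$ be the maps of this circuit, and take its operator $D$ from B.1.

Comparing the two circuits row by row gives $\Phi\pi=\pi\Phi'$. Also $D\pi=\pi D$, since all shifts in $D$ are multiples of $P$. For any row $w$,

$$\Psi w=\pi x,\qquad\text{where }x=(\Phi')^{T/P-P}\Phi^Pw.$$

The row $x$ is in the image of $(\Phi')^N$. By (1),

$$D\Psi^2w=\pi D\Psi'x=\pi D^2x=D^2\Psi w,$$

$$\Psi^3w=\pi(\Psi')^2x=\pi\Psi'Dx=\Psi D\Psi w.\qquad∎$$

## C Proof of Theorem 9

Fix a $k$-tame grid game and let $W$ be its winning region. In this appendix, *bounded* means bounded by a number computable from $k$ alone, and *tame* means $k'$-tame for a bounded $k'$. A function with a range of bounded size is tame if its level sets are.

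We use four standard facts. The first is immediate, and the second follows by quantifier elimination. The last two hold because the parity condition ignores finite prefixes.

- **(F1)** A set defined from tame sets and arbitrary integer constants by a Presburger formula of bounded length is tame.
- **(F2)** For a tame function on $\mathbb Z^2$, there are a bounded $P$ and boundedly many lines, with bounded integer normal vectors, such that the function agrees with a $P$-periodic one on each open region of their arrangement. A function on $\mathbb Z$ with a range of bounded size is tame exactly when $\mathbb Z$ splits into boundedly many intervals on which it has bounded period.
- **(F3)** $W(z)=\gamma_z(W)$ for every cell $z$.
- **(F4)** On any set $\Sigma$ of cells, $W$ is determined by the gates and ranks in $\Sigma$ and the values of $W$ on their inputs outside $\Sigma$. Namely, it is the winning region of the game that stops on leaving $\Sigma$ and then declares the winner according to $W$.

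### C.1 Walls and fields

Apply (F2) to the gates and ranks, and add the two boundary lines of $\Gamma$. Choose a bounded multiple $T$ of the number $T_0$ of Lemma 6 such that every non-horizontal line moves by a multiple of $P$ in $T$ rows. Put

$$x_n(p)=W(nT,p).$$

By (F1) and (F3), it suffices to show that $x$ is tame.

From now on, rows are numbered by $n$. A non-horizontal line has the form $p=\ell(n)=an+c$, with a bounded *slope* $a\in P\mathbb Z$. Distances from lines are measured horizontally. Put

$$\rho=T+\max|a|,\qquad H=2\rho+2,\qquad K=(H+6)\rho.$$

The value $x_n(p)$ is computed from $x_{n-1}(p),\dots,x_{n-1}(p+T)$ by the gates in between. Tracing this computation back $j$ rows changes the signed distance from any line by at most $j\rho$, including at the intermediate gates.

Call $n$ *bad* if the real interval $[n-1,n+1]$ contains the level of a horizontal line, or a time at which two lines of different slopes are within distance $4K$. There are boundedly many bad $n$. So $\mathbb Z$ splits into boundedly many bad singletons and maximal intervals without bad rows. We treat these in increasing order.

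If $x$ is tame below some row, it remains tame when boundedly many further rows are included. This handles the singletons. Now let $I$ be one of the maximal intervals. Let $I'$ be $I$ without its first $H$ rows, with $I'=I$ if $I$ is unbounded below. We may assume that $I'$ is nonempty and that $x$ is tame on all rows below $I'$.

Over $I$, the lines do not cross. Group together consecutive lines at distance at most $4K$. Such lines are parallel. We use the following terms, all restricted to the rows of $I$.

- A *wall* is a group of lines together with the space between them. It has bounded width.
- A *field* is the open region between two consecutive walls. Its width exceeds $4K$ in every row.
- The *depth* of a cell in a field is its distance to the nearer wall. Depth is a concave function on the field.
- The *core* of a field consists of its cells of depth greater than $K$.
- The *band* of a wall consists of the cells at distance at most $2K$ from it, including those inside it.

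To the left of the first wall and to the right of the last, $x=0$, since these regions lie outside $\Gamma$. It remains to show that $x$ is tame on every band and every core.

In a field, the gates and ranks agree with $P$-periodic ones. Take $\Psi,D,A,B$ from Lemma 6 for that field, and put $y_n=Dx_{n-1}$. For $n\in I'$, the identities of the lemma give

$$y_n(p)=(Dy_{n-1})(p)\quad\text{and}\quad x_n(p)=(\Psi y_{n-1})(p)\qquad\text{at depth}>3\rho,\tag{2}$$

$$x_n(p)=(\Psi D^{2\rho}\Psi x_{n-H})(p)\qquad\text{at depth}>H\rho.\tag{3}$$

For (2), apply the two identities to $x_{n-3}$. The depth conditions ensure that all gates involved lie in the field.

Let $a$ and $b$ be the slopes of the left and right walls of the field. We say that the left wall *feeds* the field if $a<A$, and that the right wall *feeds* it if $b>B$.

### C.2 Bands

**Lemma 14.** *Consider a wall. If $x$ is tame on the core of each adjacent field that the wall does not feed, then $x$ is tame on its band.*

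*Proof.* Take a cell $(n,p)$ of the band with $n\in I'$.

First suppose that it lies in a field fed by the wall, at distance greater than $K$ from the wall. Then (3) applies and reads only cells $(n-H,q)$ with

$$p-2\rho B\le q\le p-2\rho A+2T.$$

If the wall is on the left, passing to such a cell increases the distance from the wall by at most $-2\rho(A-a)+2T+2a\le0$. If it is on the right, the increase is at most $-2\rho(b-B)-2b\le0$. The decrease is at most $H\rho<K$. So all cells read lie in the band.

For every other cell of the band, use the ordinary computation from row $n-1$. It reads cells of the band, and possibly cells at distance in $(2K,2K+\rho]$ on a side that the wall does not feed. The latter cells lie in a core where $x$ is tame, or in an outer region where $x=0$.

Let $\xi_n$ record $x$ on the band in rows $n-H+1,\dots,n$, with positions taken relative to the wall. It ranges over a set of bounded size. We have shown that $\xi_n=F_n(\xi_{n-1})$ for $n\in I'$, where the map $F_n$ is determined by boundedly many gates and tame values at fixed offsets from the wall. Hence $n\mapsto F_n$ is tame.

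By (F2), $I'$ splits into boundedly many intervals on which $F_n$ has a bounded period $q$. On each of them, $(\xi_n,n\bmod q)$ follows a single self-map of a set of bounded size. It therefore has bounded period after a bounded initial segment. If the interval is unbounded below, there is no initial segment, because every value already lies on a cycle. Thus $n\mapsto\xi_n$ is tame. ∎

### C.3 Cores

**Lemma 15.** *Consider a field. If $x$ is tame on the band of each wall that feeds it, then $x$ is tame on its core.*

*Proof.* Let $C$ be the set of cells of depth greater than $K-\rho$ in the rows of $I'$. The function $y$ is tame below $I'$. By (2), it suffices to show that $y$ is tame on $C$. We assume that $D$ is a disjunction. Otherwise $A<B$, and the same argument applies to the complement of $y$.

Let $C^+$ be the set of cells of depth greater than $K-2\rho$ in the rows of $I'$ and in the row just below $I'$, if there is one. Put

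$$V=\{(j,s)\in\mathbb N\times P\mathbb Z\mid jA\le s\le jB\}.$$

**Propagation.** If $z,z'\in C^+$, $y(z)=1$ and $z'-z=(j,s)\in V$, then $y(z')=1$. To see this for $j>0$, follow the cells

$$z+\bigl(i,\ P\lfloor is/(jP)\rfloor\bigr),\qquad 0\le i\le j.$$

Their successive displacements lie in $\{A,A+P,\dots,B\}$. By concavity, their depths exceed $K-2\rho-P>3\rho$. So (2) carries the value 1 along them.

Conversely, from a cell of $C$ with $y=1$, equation (2) lets us step back, by one of these displacements, to another cell with $y=1$. Repeating this, we either reach $C^+\setminus C$ or stay in $C$ forever. Therefore

$$\{z\in C\mid y(z)=1\}=C\cap\bigl((U_0\cup U_L\cup U_R\cup U_\infty)+V\bigr),\tag{4}$$

where the four sets consist of the following cells with $y=1$:

- $U_0$: those of $C^+$ in the row just below $I'$;
- $U_L$ and $U_R$: those of the field, in the rows of $I'$, at distance in $(K-2\rho,K-\rho]$ from the left and the right wall respectively;
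- $U_\infty$: those with an infinite backward path as above inside $C$.

We show that each set makes a tame contribution to (4). The set $U_0$ is tame already.

**The sides.** There are three cases for $U_L$.

- If $a<A$, the left wall feeds the field. Then $U_L$ is definable from $x$ on its band, and is tame.
- If $a>B$, adding a vector of $V$ does not increase the signed distance from the left wall. So $U_L+V$ misses $C$.
- If $A\le a\le B$, then $(1,a)\in V$. The set $U_L$ lies on boundedly many lattice lines $z+\mathbb Z(1,a)$. Consider one that meets $U_L$. If $U_L$ has an earliest point $z_0$ on it, this line contributes $z_0+V$. Otherwise it contributes $z+\mathbb Z(1,a)+V$. Both sets are tame.

The set $U_R$ is symmetric. The set $U_\infty$ is empty unless $I$ is unbounded below, which we now assume.

**Infinite paths when $A<B$.** Put $\lambda(n,p)=p-An$ and $\lambda'(n,p)=Bn-p$. The set $z+V$ consists of the cells whose position is congruent to that of $z$ modulo $P$ and which satisfy $\lambda\ge\lambda(z)$ and $\lambda'\ge\lambda'(z)$.

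Along an infinite backward path $z_0,z_1,\dots$, both forms are nonincreasing, and their sum tends to $-\infty$. Hence, within one residue class of positions, $\bigcup_i(z_i+V)$ is a half-plane $\lambda\ge c$, a half-plane $\lambda'\ge c$, or the whole plane.

The set $U_\infty+V$ is a union of such sets. For a fixed residue and a fixed form, a nonempty union of them is again a half-plane or the whole plane. So $U_\infty+V$ is a union of at most $2P$ tame sets.

**Infinite paths when $A=B$.** Call $\{(n,p)\mid p-An=c\}$ the *lane* $c$. By (2) and concavity, $y$ is constant on the intersection of a lane with $C$. Let $\Lambda$ be the set of lanes that lie in $C$ for all sufficiently small $n$. By concavity, $\Lambda$ is an interval. For $c\in\Lambda$, let $w(c)$ be the constant value of $y$ on lane $c$ within $C$. Since $y_n(p)=x_{n-1}(p-A)$, this is also the value of $x$ on that lane for small $n$.

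The set $U_\infty$ consists of the cells of $C$ on lanes $c\in\Lambda$ with $w(c)=1$. It therefore suffices to show that $w$ is tame.

Return to the original cells $(t,p)$ and put $\kappa(t,p)=p-A\lfloor t/T\rfloor$. A move of the game changes $\kappa$ by an amount in $[-T,1]$. If $[\kappa,\kappa+T]\subseteq\Lambda$ and $t$ is sufficiently small, then $W(t,p)$ is determined by $t\bmod T$, $\kappa\bmod P$ and $w(\kappa),\dots,w(\kappa+T)$.

Let $\Lambda^\circ=\{c\mid[c-T,c+T+1]\subseteq\Lambda\}$. For $c\in\Lambda^\circ$, define the *window*

$$\omega(c)=\bigl(c\bmod P,\ w(c-T),\dots,w(c+T+1)\bigr).$$

We claim that, for $c\le c'$ and whenever the four windows are defined,

$$\omega(c)=\omega(c+q)\ \text{ and }\ \omega(c')=\omega(c'+q)\quad\Longrightarrow\quad w(i)=w(i+q)\ \text{ for }c\le i\le c'.\tag{5}$$

Consider $\Sigma=\{(t,p)\mid t\le t_0,\ c\le\kappa(t,p)\le c'\}$ for a sufficiently small $t_0$. Its outside inputs have $\kappa\in[c-T,c-1]\cup\{c'+1\}$. The equalities of windows imply that $P$ divides $q$. They also imply that translation by $(0,q)$ preserves the gates and ranks in $\Sigma$ and the values of $W$ on these inputs. By (F4), it preserves $W$ on $\Sigma$. This proves (5).

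We finish with a pigeonhole argument in the style of Morse and Hedlund [15]. Let $J$ be the bounded number of possible pairs of windows. Take $[e,e']\subseteq\Lambda^\circ$ with $e'-e\ge2J$. Two of the pairs

$$\bigl(\omega(e+i),\ \omega(e'-J+i)\bigr),\qquad0\le i\le J,$$

coincide. By (5), $w$ has a period at most $J$ on $[e+J,e'-J]$. Consequently $w(c)=w(c+J!)$ whenever $[c-J,c+J!+J]\subseteq\Lambda^\circ$. So $w$ has bounded period on $\Lambda$, apart from boundedly many points at its finite ends. Hence it is tame. ∎

### C.4 Ordering the walls and fields

From left to right, the walls and fields form a path. Orient each edge from the wall to the field if the wall feeds the field, and from the field to the wall otherwise. Every orientation of a path is acyclic.

Process the walls and fields in a topological order. At each wall the hypothesis of Lemma 14 has already been established, and at each field so has that of Lemma 15. Thus $x$ is tame on $I$.

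There are boundedly many intervals $I$, walls and fields, and every step increases the tameness bound by a computable amount. This proves Theorem 9. ∎

## D Proof of Theorem 10

We use the fixed-point description of winning regions in parity games with finitely many ranks, which holds on arbitrary graphs [4, 19]. For a grid game it reads

$$W(G)=\nu Z_0\,\mu Z_1\cdots\sigma Z_h.\ \{z\mid\gamma_z(Z_{r(z)})=1\},$$

with $\nu$ at even indices and $\mu$ at odd indices.

We prove the procedure correct by downward induction on $j$. If $j>h$, all gates are constant and the returned formula is correct.

Otherwise, the body of the displayed expression for $G_c$ does not depend on $Z_0,\dots,Z_{j-1}$. With $Z_j=Z$ fixed, the expression following the binder of $Z_j$ equals $W(G_c[j,Z])$. Therefore $W(G_c)$ is the greatest fixed point of $Z\mapsto W(G_c[j,Z])$ when $j$ is even, and the least fixed point when $j$ is odd.

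By the induction hypothesis, $\mathit{Fix}(c,c')$ says exactly that $S_{c'}$ is a fixed point of this map. By Theorem 9, $W(G_c)$ is among the sets $S_{c'}$. It is thus the union of the candidates satisfying $\mathit{Fix}$ when $j$ is even, and their intersection when $j$ is odd. Step 4 returns precisely this set. The procedure terminates because $j$ increases at each call. ∎

## E Proofs Related to the Applications

### E.1 Proof of Corollary 11

We use the classical device of counting pending calls. Define

$$
\begin{aligned}
\mu Y(x,y,k)={}&(k=0\wedge x=y)\\
&\vee(k>0\wedge\varphi(x)\wedge Y(f(x),y,k-1))\\
&\vee(k>0\wedge\psi(x)\wedge Y(g(x),y,k+c-1)).
\end{aligned}
$$

This PBES is planar. By Theorem 3, it suffices to show that $M(x,y)$ is equivalent to $Y(x,y,1)$.

Let $M^k$ denote the $k$-fold relational composition of $M$. The set $\{(x,y,k)\mid k\ge0,\ (x,y)\in M^k\}$ is closed under the clauses of $Y$. So $Y(x,y,1)$ implies $M(x,y)$.

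Conversely, let $M'(x,e)$ mean that $Y(e,y,k)$ implies $Y(x,y,k+1)$ for all $y$ and all $k\ge0$. If $\varphi(x)$ holds, then $M'(x,f(x))$. If $\psi(x)$ holds and $(g(x),e)\in(M')^c$, then

$$Y(e,y,k)\ \Longrightarrow\ Y(g(x),y,k+c)\ \Longrightarrow\ Y(x,y,k+1),$$

so $M'(x,e)$. Thus $M'$ is closed under the clauses of $M$, and $M\subseteq M'$. Since $Y(y,y,0)$ holds, $M(x,y)$ implies $Y(x,y,1)$. ∎

### E.2 Proof of Proposition 12

Fix a feasible equivalence. Let $S_k$ be the set of vertices $M(a,x,y)$ with $x+2k>a$.

The set $S_0$ consists of the $\vee$-vertices with no successor from the second clause. The set $S_{k+1}$ consists of the $\vee$-vertices all of whose second-clause successors have a successor in $S_k$. Indeed, this condition is vacuous for $x>a$. For $x\le a$, it says that every $e$ satisfies $x+2+2k>a$ or $e+2k>a$. Taking $e=x+2$ shows that it is equivalent to $x+2(k+1)>a$.

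By induction, every $S_k$ is a union of classes. These sets are pairwise distinct, so there are infinitely many classes. ∎

### E.3 Proof of Corollary 13

For part 1, apply Theorem 3 to

$$\mu X(d,d')=(d=d')\vee(\varphi(d)\wedge X(f(d),d'))\vee(\psi(d)\wedge X(g(d),d')).$$

For part 2, write $X_f$ and $X_g$ for the calls $X(f(d),k+1)$ and $X(g(d),k+1)$, and consider

$$
\begin{aligned}
\mu X(d,k)={}&\bigl(\mathrm{even}(k)\wedge((\varphi(d)\wedge X_f)\vee(\psi(d)\wedge X_g))\bigr)\\
&\vee\bigl(\mathrm{odd}(k)\wedge(\neg\varphi(d)\vee X_f)\wedge(\neg\psi(d)\vee X_g)\bigr).
\end{aligned}
$$

After distribution into clauses, this is a planar PBES. The player to move at $d$ can force a win exactly when $X(d,0)$ holds, and the opponent can force a win exactly when $X(d,1)$ holds. All remaining positions are drawn. ∎
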